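\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{When Crowdsourced Routes Overlap:\\ Tight Limits of Information Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navigation platforms learn road conditions from the same users whose trips congest the roads. Payment-free mechanisms with a small price of anarchy (PoA) have been proposed for parallel paths and for chains of them. We ask what information alone can guarantee on an arbitrary road network. For atomic users, linear congestion dynamics and persistent unknown hazards, we answer this question up to absolute constants. Let $\rho$ be the discount factor and $\alpha$ the largest fraction of congestion that survives a time slot. We prove that the worst-case PoA of the best information mechanism is
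\[
\Theta\Big((1-\rho)^{-2/3}+(1-\rho)^{-3/5}(1-\rho\alpha)^{-1/5}\Big),
\]
whereas full disclosure and full hiding each lose at least $(1-\rho)^{-1}$. The optimal exponent is thus $2/3$ when congestion clears quickly and $4/5$ when it persists. The upper bound comes from a slow-replay mechanism that is exactly obedient, allows noisy reports, and has a guarantee independent of the network and the priors. For exact reports we give a second mechanism with PoA $O(m)$ on every network with $m$ links, for every $\rho$. This too is optimal as $\rho\to1$, already on series-parallel networks.
\end{abstract}

\section{Introduction}
A driver who follows a navigation platform affects later drivers in two ways. Her report tells the platform about the roads she used, and her vehicle adds to their congestion. She takes neither effect into account. Since platforms rarely charge or pay their users, their main tool for correcting this behavior is the choice of what to disclose.

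The study of this tool began with \citet{kremer}. For one safe and one risky path without congestion, \citet{lcd} show that myopic routing has price of anarchy (PoA) $\frac1{1-\rho}$, and that hiding past reports restores the optimum. \citet{meigs} study two roads with congestion. The starting point of this paper is the work of \citet{ld23}, in which every trip leaves congestion that decays linearly over time. They propose selective information disclosure for parallel paths and give a PoA bound below $2$. Later work gives bounds of $\frac54$ for simultaneous arrivals and $2$ for random arrivals, on chains of parallel networks \citep{ld24,ld25}.

These networks are special. Within each segment, a link belongs to just one alternative, so the users who explore it can be pooled with the users who later benefit from it. In a general network, the efficient way to inspect a link may be a detour that no rational user accepts. It has been unclear whether information design retains any worst-case advantage over myopic routing there.

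Overlapping actions do appear in the literature on incentivized exploration. \citet{hu} and \citet{sellke} treat combinatorial actions without congestion, and their guarantees involve constants that depend on the prior. \citet{mssw} treat general games, but compete with the best incentive-compatible policy. \citet{rbr} obtain approximate incentive compatibility from users' uncertainty about their arrival times. None of these results bounds the ratio to the unconstrained social optimum uniformly over priors.

Our question is how much any information mechanism can guarantee once the network is arbitrary. The contributions are as follows.
\begin{itemize}
\item \emph{A model for general networks:} In Sections \ref{s:model} and \ref{s:form}, we place the congestion recursion of \citet{ld23} on every link of an arbitrary network, and add a persistent unknown hazard delay to each link.
\item \emph{PoA lower bounds for all mechanisms:} In Section \ref{s:lower}, we prove that every information mechanism has worst-case PoA $\Omega(\Lambda)$, where
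\[
\Lambda=\max\big\{(1-\rho)^{-2/3},\ (1-\rho)^{-3/5}(1-\rho\alpha)^{-1/5}\big\}.
\]
On series-parallel networks with $m$ links we prove a lower bound of $\Omega(\min\{m,(1-\rho)^{-1/2}\})$. No constant guarantee is therefore possible in general.
\item \emph{Mechanisms that match the lower bounds:} In Section \ref{s:upper}, we design a slow-replay mechanism with PoA at most $66\Lambda$ on every network. For exact reports, we design a trial-and-commit mechanism with PoA $O(m)$. Hence on any fixed network with exact reports, information alone keeps the PoA bounded as $\rho\to1$.
\end{itemize}

The mechanisms use several known ideas. Hiding explorers among exploiters is due to \citet{kremer} and \citet{mss}. Drawing actions from a posterior law is Thompson sampling, whose incentives are analyzed by \citet{ss}. Synthetic observations appear in \citet{sim}, and our objective functions adapt the potential of \citet{bmw}. The new step is to choose what to learn and where to route by one penalized minimization. Its optimality conditions force the recommended routes to collect the information on which they rely.

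\section{System Model}\label{s:model}
Consider a directed network with $m$ links, an origin O and a destination D. Parallel links are allowed. A \emph{route} is a simple O--D path. In each slot $t\in\{0,1,\ldots\}$, one atomic user arrives and takes a route $\pi(t)$.

For a vector $x$ of link costs, we write $x_P=\sum_{e\in P}x_e$. A \emph{flow} $f$ is a probability distribution over routes. It gives route $P$ probability $f(P)$ and link $e$ load $f_e=\sum_{P\ni e}f(P)$.

\subsection{Dynamic Congestion Model}
The latency of link $e$ is the sum of a hazard delay $b_e$ and a backlog $q_e(t)$:
\begin{equation}\label{e:dyn}
\ell_e(t)=b_e+q_e(t),\qquad q_e(t+1)=\alpha_eq_e(t)+\Delta_e\one[e\in\pi(t)],\qquad q_e(0)=0 .
\end{equation}
The coefficients $\Delta_e\ge0$ and $\alpha_e\in[0,\alpha]$ are public, and $\alpha\le1$. We assume $b_e\ge\Delta_e$. That is, one vehicle delays a follower by no more than the time needed to cross the empty link.

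\subsection{Crowdsourcing Model for Learning}
The delays $b_e$ are drawn once, independently across links, from public priors with finite support. A user who crosses $e$ sends the platform a report from a finite alphabet, whose law depends on $e$ and $b_e$. Reports are independent given $b$, and they are the platform's only source of information about $b$. We call reports \emph{exact} if they reveal $b_e$.

In \citet{ld23}, the hazard is a Markov chain that acts on the coefficient $\alpha_e$. Here it is additive and does not switch. This corresponds to their worst case for myopic routing, in which the chain is nearly frozen and the uncertainty is whether a delay has cleared. Neither model contains the other, and we do not use their theorems.

\section{Problem Formulations for Socially Optimal and Obedient Policies}\label{s:form}

\subsection{Problem Formulation for Socially Optimal Policy}
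A \emph{policy} chooses $\pi(t)$ from past reports and private randomness. For $\rho\in(0,1)$, its social cost is
\[
C(\pi)=\E\sum_{t\ge0}\rho^t\ell_{\pi(t)}(t).
\]
Latencies grow at most linearly in $t$, so $C$ is continuous on the compact product space of deterministic policies. Randomized policies are mixtures of these. Hence a deterministic policy $\pi^*$ attains the minimum cost $C^*$. We exclude the trivial case $C^*=0$.

Two time scales matter, the horizon $T$ and the congestion memory $\tau$:
\[
T=\frac1{1-\rho},\qquad \tau=\frac1{1-\rho\alpha},\qquad \tau_e=\frac1{1-\rho\alpha_e},\qquad a_e=\rho\Delta_e\tau_e .
\]
Note that $\tau_e\le\tau\le T$. A trip over $e$ at time $t$ adds $\rho^ta_e$ to the discounted sum of that link's later backlogs. The following lemma shows that no timing of trips avoids the quadratic cost of congestion.

\begin{lemma}\label{l:energy}
Fix a link $e$ and any sequence of routes. Let $x_t=\one[e\in\pi(t)]$ and $g_t=x_t\ell_e(t)$. For every integer $N\ge0$,
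\begin{align}
q_e(N)^2&\le2\Delta_e\sum_{t<N}g_t,\label{e:a}\\
\Delta_e\tau_e\Big(\sum_{t<N}x_t\Big)^2&\le2(\tau_e+N)\sum_{t<N}g_t,\label{e:b}\\
\Delta_e\tau_e\Big(\sum_{t\ge0}\rho^tx_t\Big)^2&\le2T\sum_{t\ge0}\rho^tg_t.\label{e:c}
\end{align}
\end{lemma}

\subsection{Problem Formulation for Information Mechanisms}
A user knows the model and the platform's mechanism, but sees only what the platform tells her. She believes that her position is $t$ with probability $(1-\rho)\rho^t$. This is the correct steady-state belief if the system restarts with probability $1-\rho$ after each slot and only the platform observes restarts. In that system, $(1-\rho)C(\pi)$ is the long-run average latency.

\begin{definition}[Obedience]
A policy is obedient if, for all routes $P$ and $Q$,
\begin{equation}\label{e:ob}
\sum_{t\ge0}\rho^t\,\E\big[\one[\pi(t)=P]\,(\ell_P(t)-\ell_Q(t))\big]\le0 .
\end{equation}
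\end{definition}

If the platform runs an obedient policy and discloses only $\pi(t)$, then following it is an equilibrium. Conversely, take any disclosure rule and any equilibrium under it. Summing the users' best-response inequalities over the messages after which they choose $P$ gives (\ref{e:ob}). Obedient policies thus describe all information mechanisms. As in the works above, a mechanism is evaluated at the equilibrium that it recommends. The best guarantee is
\[
\mathrm{PoA}^{\mathrm{info}}(\rho,\alpha)=\sup_{\text{instances}}\ \inf_{\pi\text{ obedient}}\frac{C(\pi)}{C^*}.
\]

For comparison, recall the two-link example behind the bounds of \citet{lcd} and \citet{ld23}. There is no congestion and reports are exact. One link has delay $1$. The other has delay $(1+\delta)/\delta$ with probability $\delta$, and delay $0$ otherwise. Under full disclosure or full hiding, nobody is willing to be the first on the risky link. The same holds under any mechanism if users know $t$. The cost is then $T$, while $C^*\le1+\delta+\delta T$. Letting $\delta\to0$ shows that each of these regimes has PoA at least $T$.

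\section{Comparing Obedient Policies to Social Optimum for PoA Lower Bounds}\label{s:lower}
The lower and upper bounds use the same parameters:
\[
\Lambda=\max\{T^{2/3},\,T^{3/5}\tau^{1/5}\},\qquad n=\lfloor\Lambda^2/T\rfloor,\qquad K=\lceil T/\Lambda\rceil .
\]
Since $T^{2/3}\le\Lambda\le T$, we have
\begin{equation}\label{e:par}
\frac{\Lambda^2}{2T}\le n\le\frac{\Lambda^2}{T}\le T,\qquad \frac T\Lambda\le K\le\frac{2T}\Lambda,\qquad \frac\Lambda2\le nK\le2\Lambda .
\end{equation}
We also use the fact that $\rho^t\ge(1-1/T)^{T-1}\ge\frac13$ for $t\le T-1$.

\begin{theorem}\label{t:lower}
For every $\rho\in(0,1)$ and $\alpha\in[0,1]$, there is an instance on an acyclic network, with exact reports, in which every obedient policy has $C(\pi)\ge2^{-14}\Lambda\,C^*$.
\end{theorem}

The network is built on a tree of depth $n$ in which about one link in $K$ is clear. Each leaf reaches D by its own link, which is expensive to try but almost always clear. The planner inspects about $K$ sibling links per trip and sends these trips on to D by a highway. It thus finds a clear branch while trying only one leaf. Selfish users refuse such detours. Their search needs about $nK$ trips, and each of them pays for a new leaf. Persistent congestion widens the gap, because the highway can then be cheap during a short search and expensive in permanent use.

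That network is exponentially large in $n$. A polynomial loss already occurs on small ones.

\begin{proposition}\label{p:small}
For every integer $1\le k\le\sqrt T$, there is an instance on a series-parallel network with $3k+1$ links, with exact reports and no congestion, in which every obedient policy has $C(\pi)\ge\frac k{48}C^*$.
\end{proposition}

Both proofs use only that users avoid a route which is strictly slower than another in every state. The two bounds therefore hold whatever users believe about their positions.

\section{Order-Optimal Information Disclosure}\label{s:upper}

\subsection{Slow Replay}
Our first mechanism runs the first $n$ steps of $\pi^*$ as an internal simulation, and spends $K$ real users on each step. These users are not sent along the simulated routes. They are sent along forecasts of the routes that will eventually be recommended. If they miss a link that the simulation needs, the platform supplies a synthetic report and accounts for the resulting uncertainty.

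For $0\le j\le n$, let $h_j$ be the report history of the first $j$ users of $\pi^*$. We consider only histories of positive probability. Let $P_j$ be the next route of $\pi^*$, and let $\mu_j$ be the posterior mean of $b$ under $\pi^*$ given $h_j$. A \emph{plan} specifies
\begin{itemize}
\item a flow $f$ for each terminal history $h_n$, and
\item a number $\epsilon_{j,e}\in[0,1]$ for each history $h_j$ with $j<n$ and each $e\in P_j$.
\end{itemize}
Set $\epsilon_{j,e}=0$ for $e\notin P_j$, and define
\begin{equation}\label{e:w}
\nu_j=\E[f\mid h_j],\qquad s_{j,e}=\prod_{i<j}(1-\epsilon_{i,e}),\qquad
w_{j,e}=s_{j,e}\mu_{j,e}+\sum_{i<j}s_{i,e}\epsilon_{i,e}\mu_{i,e}.
\end{equation}
Here $\epsilon_{j,e}$ will be the probability of cutting link $e$ off from real reports at step $j$, and $w_j$ the resulting mean delay.

For $j<n$, \emph{block} $j$ consists of users $jK,\ldots,(j+1)K-1$. Block $n$ consists of all later users. Let $\omega_j$ be the sum of $\rho^t$ over block $j$. With $\psi(\epsilon)=1-\epsilon+\epsilon\ln\epsilon\in[0,1]$, define
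\begin{equation}\label{e:psi}
\Psi=\sum_{j=0}^n\omega_j\,\E\sum_e\Big(w_{j,e}\nu_{j,e}+\frac{a_e}2\nu_{j,e}^2\Big)
+\frac TK\,\E\sum_{j<n}\sum_{e\in P_j}\mu_{j,e}\,\psi(\epsilon_{j,e}).
\end{equation}
The first term is a routing potential, and the second is a charge for relying on real reports. Plans form a compact set and $\Psi$ is continuous, so a minimizer exists.

\begin{lemma}\label{l:cover}
Some minimizer of $\Psi$ satisfies $\epsilon_{j,e}\ge(1-\nu_{j,e})^K$ for all $j<n$, all $h_j$ and all $e\in P_j$.
\end{lemma}

The right side is the probability that $K$ routes drawn from $\nu_j$ all miss $e$. This makes the following definition valid.

\begin{definition}[Slow-Replay (SR) Mechanism]\label{d:sr}
Fix a minimizer as in Lemma \ref{l:cover}. In block $j$, given the simulated history $h_j$, recommend independent routes drawn from $\nu_j$ and disclose nothing else. After block $j<n$, form $h_{j+1}$ by treating each $e\in P_j$ as follows.
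\begin{enumerate}
\item Cut $e$ if no user of the block crossed it. Otherwise cut it according to a fresh coin, chosen so that the total probability of a cut given $h_j$ is $\epsilon_{j,e}$.
\item If $e$ has never been cut, append the block's first real report on $e$. Otherwise append a synthetic report, drawn independently from the law that the next report on $e$ has under $\pi^*$ given $h_j$.
\end{enumerate}
All other reports are discarded.
\end{definition}

\begin{proposition}\label{p:sr}
The SR mechanism is obedient, and its social cost is at most $2\min\Psi$.
\end{proposition}

Congestion acts only forward in time, so a potential need not exist for general policies. It exists here because the flows $\nu_0,\ldots,\nu_n$ form a martingale. The incentive constraints of all users then combine into the first-order conditions for the single variable $f$.

\begin{theorem}\label{t:upper}
On every instance, the SR mechanism has social cost at most $66\Lambda C^*$. Together with Theorem \ref{t:lower}, this gives
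\[
2^{-14}\Lambda\le\mathrm{PoA}^{\mathrm{info}}(\rho,\alpha)\le66\Lambda
\qquad\text{for all }\rho\in(0,1),\ \alpha\in[0,1].
\]
\end{theorem}

The proof bounds the ratio by a constant times
\[
\frac TK+nK+\frac Tn+\frac{T\tau}{n^2}.
\]
These terms pay, in order, for missed links, for slow exploration, for stopping after $n$ steps, and for congesting the $n$ routes found. Balancing them gives $T^{2/3}$ when $\tau\le T^{1/3}$. Beyond this threshold congestion raises the order of the PoA, which reaches $T^{4/5}$ at $\alpha=1$.

\subsection{Trial and Commit}
On a fixed network with exact reports, the dependence on $\rho$ can be removed. Our second mechanism works in phases. In each phase it selects a set of unseen links, a rule for accepting their delays, and a flow to use after acceptance. It sends $72m$ probing users along routes drawn from the average accepted flow. Then it either commits forever or starts another phase. Appendix \ref{a:m} gives the full definition.

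\begin{theorem}\label{t:m}
On every network with $m$ links and exact reports, and for all $\rho$ and $\alpha$, the trial-and-commit mechanism is obedient and has social cost at most $2^{16}m\,C^*$.
\end{theorem}

A penalty on the number of selected links yields Hall's condition, so the probes can be coordinated to cross all of them. They can also be kept pairwise independent. A recommendation then says nothing about the expected backlog left by other probes. By Proposition \ref{p:small}, the order $m$ is optimal whenever $m\le\sqrt T$.

\section{Conclusion}
We determined, up to absolute constants, the efficiency that information alone can guarantee in crowdsourced routing with persistent hazards on general networks. The optimal exponent of $\frac1{1-\rho}$ moves from $2/3$ to $4/5$ as congestion becomes persistent. With exact reports and long horizons, the optimal guarantee in terms of network size is $\Theta(m)$. Our mechanisms solve large optimization problems, and we make no claim about their running time. Matching bounds for switching hazards and for unknown congestion coefficients remain open.

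\appendix
\section{Proof of Lemma \ref{l:energy}}
The claims are trivial if $\Delta_e=0$, so let $\Delta_e>0$. Write $q=q_e$. Since $\alpha_e\le1$ and $\Delta_e\le b_e$, squaring (\ref{e:dyn}) gives
\begin{equation}\label{e:sq}
q(t+1)^2\le\alpha_eq(t)^2+2\Delta_eg_t .
\end{equation}
Summing (\ref{e:sq}) and (\ref{e:dyn}) over $t<N$ gives
\[
q(N)^2+(1-\alpha_e)\sum_{t<N}q(t)^2\le2\Delta_e\sum_{t<N}g_t,\qquad
q(N)+(1-\alpha_e)\sum_{t<N}q(t)=\Delta_e\sum_{t<N}x_t .
\]
The first relation implies (\ref{e:a}). By Cauchy--Schwarz, the two together imply
\[
\Delta_e^2\Big(\sum_{t<N}x_t\Big)^2\le\big(1+N(1-\alpha_e)\big)\cdot2\Delta_e\sum_{t<N}g_t .
\]
Multiplying by $\tau_e/\Delta_e$ and using $(1-\alpha_e)\tau_e\le1$ gives (\ref{e:b}).

Summing instead over all $t$ with weights $\rho^t$ gives
\[
\sum_t\rho^tq(t+1)^2\le2\Delta_e\tau_e\sum_t\rho^tg_t,\qquad
\sum_t\rho^tq(t+1)=\Delta_e\tau_e\sum_t\rho^tx_t .
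\]
Cauchy--Schwarz and $\sum_t\rho^t=T$ now give (\ref{e:c}). \qed

\section{Proof of Theorem \ref{t:lower}}
\subsection{The Network}
Take a tree of depth $n$ rooted at O, in which each internal node has $r(K+2)$ ordered children. The integer $r$ and a number $\delta>0$ are fixed below. Add a node H and the destination D. For each child $c$ of a node $v$, add an entry node $\hat c$. The links are:
\begin{itemize}
\item a link $v\to\hat c$ with delay $0$;
\item a \emph{gate} $\hat c\to c$, which is good (delay $0$) with probability $\frac1{K+2}$ and otherwise bad (delay $1$);
\item a \emph{connector} with delay $1$ from $c$ to the entry node of its next sibling, if there is one;
\item an \emph{exit} $c\to\mathrm H$ with delay $1$;
\item a \emph{tail} from each leaf to D, with delay $T/(K\delta)$ with probability $\delta$ and delay $0$ otherwise;
\item a link $\mathrm O\to\mathrm H$ with delay $0$, and a \emph{highway} $\mathrm H\to\mathrm D$.
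\end{itemize}
Every link other than the highway has $\Delta_e=0$. If $\Lambda=T^{2/3}$ (Case I), the highway has $b_e=n$ and $\Delta_e=0$. Otherwise (Case II), we have $\Lambda^5=T^3\tau$, and the highway has $b_e=\Delta_e=n/\tau$ and $\alpha_e=\alpha$.

A route with an exit is always strictly slower than $\mathrm O\to\mathrm H\to\mathrm D$. A route that enters $\hat c$ by a connector has already visited the parent $v$ of $c$, and it becomes strictly faster if it uses $v\to\hat c$ instead. By (\ref{e:ob}), an obedient policy uses neither kind of route. Each of its users takes the highway directly, or descends the tree to a leaf and takes its tail.

\subsection{Minimum Social Cost}
Consider the following policy. It keeps a current node $v$, initially O, whose path from the root has only good gates. A user travels to $v$, crosses the gates of its next $K+2$ unseen children by way of connectors, and takes an exit and the highway. If a good gate is found, its child becomes the current node. Once the current node is a leaf, one user tries its tail. If the tail has delay $0$, all later users follow at no cost.

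The policy \emph{fails} if it runs out of children or the tail has positive delay. It then sends everyone to the highway, at discounted cost at most $\sum_t\rho^tn(t+1)=nT^2$. Failure has probability at most $n2^{-r}+\delta$, since each search trip succeeds with probability at least $\frac12$. Choose $r$ and $\delta$ so that this fallback contributes at most $nK$ to the expected cost.

The number $N$ of search trips is stochastically dominated by a sum of $n$ independent geometric variables with mean $2$. Thus $\E N\le2n$ and $\E N^2\le6n^2$. Each search trip costs at most $2K+4\le6K$ off the highway. On the highway these trips cost $nN$ in total in Case I, and at most $nN^2/\tau$ in Case II. Trying the tail costs $T/K$ in expectation. Therefore
\[
\frac{C^*}{nT}\le\frac{13K}T+\frac1{nK}+
\begin{cases}2n/T&\text{in Case I,}\\ 6n^2/(T\tau)&\text{in Case II.}\end{cases}
\]
By (\ref{e:par}), the three terms are at most $26/\Lambda$, $2/\Lambda$ and $6/\Lambda$. Hence $C^*\le34nT/\Lambda$.

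\subsection{Social Cost under Any Obedient Policy}
Call a user a \emph{pioneer} if she visits a leaf that nobody has visited before. Her tail's delay is independent of the past and of her route choice. We may thus charge her its mean $T/K$ without changing the expected cost.

The \emph{score} of a tree node is the number of good gates minus the number of bad gates on its path from the root. Let $Y_k$ be the largest score of a node visited by the first $k$ pioneers, with $Y_0=0$. If there is no $k$th pioneer, set $Y_k=Y_{k-1}$.

The $k$th pioneer leaves the visited subtree at a node with score at most $Y_{k-1}$, and then crosses only unseen gates. Along these gates her score is a random walk that steps up with probability $\frac1{K+2}$. Such a walk ever rises by $i$ with probability at most $(K+1)^{-i}$. Hence
\[
\E[Y_k-Y_{k-1}]\le\sum_{i\ge1}(K+1)^{-i}=\frac1K .
\]
Let $L=\lfloor nK/4\rfloor$. By Markov's inequality, $Y_L\le n/2$ with probability at least $\frac12$. On this event, the path to every leaf visited by the first $L$ pioneers has at least $n/4$ bad gates.

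On the same event, consider the undiscounted charges of the first $\lfloor T\rfloor\ge T/2$ users. One of the following holds.
\begin{enumerate}
\item More than $L$ of them are pioneers. They are charged at least $(L+1)T/K\ge nT/4$.
\item At most $L$ of them are pioneers, and at least $T/4$ of them descend the tree. They are charged at least $nT/16$.
\item At least $T/4$ of them take the highway. In Case I they are charged at least $nT/4$. In Case II we have $\Delta_e\tau_e=n$, so by (\ref{e:b}) they are charged at least $n(T/4)^2/(4T)=nT/64$.
\end{enumerate}
All these users have $\rho^t\ge\frac13$. Thus $C(\pi)\ge\frac12\cdot\frac13\cdot\frac{nT}{64}$, and $C(\pi)/C^*\ge\Lambda/(384\cdot34)\ge2^{-14}\Lambda$. \qed

\section{Proof of Proposition \ref{p:small}}
Join O to D by a direct link with delay $1$. For $i=1,\ldots,k$, let $p_i=\frac2{i+1}$ and add a node $c_i$ with three links:
\begin{itemize}
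\item a gate $\mathrm O\to c_i$, good (delay $0$) with probability $p_i$ and otherwise bad (delay $1$);
\item an exit $c_i\to\mathrm D$ with delay $2$;
\item a tail $c_i\to\mathrm D$, with delay $kp_iT$ with probability $1/k$ and delay $0$ otherwise.
\end{itemize}

The planner can test gates $k,k-1,\ldots$ through their exits until it finds a good one. It always finds one, since $p_1=1$, and it reaches gate $i$ with probability $\frac{i(i+1)}{k(k+1)}$. It then tries that gate's tail. It keeps this route if the tail has delay $0$, and otherwise uses the direct link. Since $k^2\le T$,
\[
C^*\le3k+\sum_{i=1}^k\frac{i(i+1)}{k(k+1)}\,p_i^2\,T+\frac Tk\le\frac{8T}k .
\]

An obedient policy never uses an exit, because the direct link is always strictly faster. The first visitor to $c_i$ therefore takes the tail, whose mean delay is $p_iT$. Without changing the expected cost, replace this tail delay by a charge of $T$ if her gate is good and $0$ if it is bad. Among the first $\lfloor T\rfloor$ users, either someone meets a good gate and a charge of $T$ is made, or everyone pays at least $1$. Hence $C(\pi)\ge\lfloor T\rfloor/3\ge T/6$, which gives the ratio $k/48$. \qed

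\section{Proof of Lemma \ref{l:cover}}
Take any minimizer. If $\mu_{j,e}=0$ at $h_j$, then $\mu_{k,e}=0$ at all later histories, so $\Psi$ does not depend on this $\epsilon_{j,e}$. Set all such variables to $1$. The plan remains a minimizer.

Now fix $h_j$ and $e\in P_j$ with $\mu_{j,e}>0$, and vary only $\epsilon=\epsilon_{j,e}$. The flows do not change. For $k>j$ and $h_k$ extending $h_j$, equation (\ref{e:w}) has the form
\[
w_{k,e}=\text{const}+s_{j,e}\big(\epsilon\mu_{j,e}+(1-\epsilon)Y\big),
\]
where $Y\ge0$ does not depend on $\epsilon$. Thus $w_{k,e}$ is affine in $\epsilon$ with slope at most $\mu_{j,e}$. No other entry of $w$ changes. Using $\E[\nu_{k,e}\mid h_j]=\nu_{j,e}$, $\sum_k\omega_k=T$ and $\psi'(\epsilon)=\ln\epsilon$, we obtain
\[
\frac{\partial\Psi}{\partial\epsilon}\le\Pr(h_j)\,T\mu_{j,e}\Big(\nu_{j,e}+\frac{\ln\epsilon}K\Big).
\]
So $\Psi$ is strictly decreasing on $[0,\exp(-K\nu_{j,e})]$. At a minimizer, $\epsilon\ge\exp(-K\nu_{j,e})\ge(1-\nu_{j,e})^K$. \qed

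\section{Proof of Proposition \ref{p:sr}}
\subsection{Law of the Simulation}
Let $\xi_i$ denote the routes and cuts of block $i$. We claim that, given $(h_j,\xi_0,\ldots,\xi_{j-1})$, the delays are independent, and $b_e$ has its posterior law given the real reports on $e$ in $h_j$. This holds for $j=0$. Suppose that it holds for some $j<n$.

The variable $\xi_j$ is generated from $h_j$ and fresh randomness, so conditioning on it leaves the law of $b$ unchanged. Under this conditioning, the reports appended to $h_j$ are independent across links. If $e$ has never been cut, all its reports in $h_j$ are real, so its new report has the same law as under $\pi^*$ given $h_j$. If $e$ has been cut, its new report has that law by construction and is independent of $b$. Bayes' rule now proves the claim for $j+1$.

The argument also shows that, given $(h_j,\xi_0,\ldots,\xi_j)$, the history $h_{j+1}$ follows the transition law of $\pi^*$, which depends only on $h_j$. Consequently $h_j$ has the same law as under $\pi^*$, and
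\[
\Pr(\xi_0,\ldots,\xi_{j-1}\mid h_j)=\prod_{i<j}\Pr(\xi_i\mid h_i).
\]
In particular, given $h_j$, each route in a block $i\le j$ has law $\nu_i$. Also, link $e$ is first cut in block $i<j$ with probability $s_{i,e}\epsilon_{i,e}$, and its posterior mean is then $\mu_{i,e}$. With the remaining probability $s_{j,e}$, its posterior mean is $\mu_{j,e}$. Thus, under the mechanism, $\E[b\mid h_j]=w_j$.

\subsection{Obedience and Social Cost}
Let $j(t)$ be the block of user $t$. Given $h_{j(t)}$, her route is independent of $\ell(t)$, and
\[
\E[\ell_e(t)\mid h_{j(t)}]=w_{j(t),e}+\Delta_e\sum_{t'<t}\alpha_e^{t-t'-1}\nu_{j(t'),e}.
\]
For any function $Y$ of $h_j$, we have $\E[\nu_j(P)Y]=\E[f(P)Y]$. Summing over $t$ and exchanging the sums over $t$ and $t'$ gives
\begin{equation}\label{e:X}
\sum_t\rho^t\,\E\big[\one[\pi(t)=P]\,\ell_e(t)\big]=\E[f(P)X_e],\qquad
X_e=\sum_{j=0}^n\omega_j(w_{j,e}+a_e\nu_{j,e}).
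\end{equation}
This identity holds for every link $e$, whether or not $e\in P$.

By (\ref{e:psi}), the derivative of $\Psi$ with respect to $f(P)$ at a terminal history $h_n$ is $\Pr(h_n)X_P$. At a minimizer, $f(P)>0$ therefore implies $X_P\le X_Q$ for every route $Q$. By (\ref{e:X}), the left side of (\ref{e:ob}) equals $\E[f(P)(X_P-X_Q)]\le0$. Finally, the social cost is
\[
\E\sum_ef_eX_e=\sum_j\omega_j\,\E\sum_e\big(w_{j,e}\nu_{j,e}+a_e\nu_{j,e}^2\big)\le2\Psi .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{t:upper}}
By Proposition \ref{p:sr}, it suffices to find one plan with $\Psi\le33\Lambda C^*$. This plan need not be implementable. Take $\epsilon\equiv0$, so that $w_j=\mu_j$, and let $f$ choose $P_k$ for a uniformly random $k\in\{0,\ldots,n-1\}$.

Let $G$ be the expected undiscounted latency of the first $n$ users of $\pi^*$. Since $n\le T$,
\[
\sum_{k<n}\E\mu_{k,P_k}\le G\le3C^* .
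\]
As $\psi(0)=1$, the second term of (\ref{e:psi}) is at most $TG/K$.

For the linear terms, note that
\[
\E\sum_e\mu_{j,e}\nu_{j,e}=\E\sum_e\mu_{j,e}f_e=\frac1n\sum_{k<n}\E\mu_{j,P_k}.
\]
If $k\le j$, the martingale property gives $\E\mu_{j,P_k}=\E\mu_{k,P_k}$. If $k>j$, each $e\in P_k$ has a first crossing time $i$ in $\{j,\ldots,k\}$, and $\mu_{j,e}=\mu_{i,e}$ because links are independent. In that case $\mu_{j,P_k}\le\sum_{i<n}\mu_{i,P_i}$. The displayed quantity is thus at most $G$ for $j<n$ and at most $G/n$ for $j=n$. Since $\omega_j\le K$ for $j<n$ and $\omega_n\le T$, the linear terms total at most $(nK+T/n)G$.

For the quadratic terms, Jensen's inequality and (\ref{e:b}) give
\[
\sum_j\omega_j\,\E\sum_e\frac{a_e}2\nu_{j,e}^2\le\frac T2\,\E\sum_e\Delta_e\tau_ef_e^2\le\frac{T(\tau+n)}{n^2}\,G .
\]
Using (\ref{e:par}), $T^2\le\Lambda^3$ and $T^3\tau\le\Lambda^5$, we conclude that
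\[
\Psi\le\Big(\frac TK+nK+\frac{2T}n+\frac{T\tau}{n^2}\Big)G\le(1+2+4+4)\Lambda G\le33\Lambda C^* .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{t:m}}\label{a:m}
\subsection{A Static Benchmark}
Let $\bar b=\E b$, and define the following function of $b$, where $f$ ranges over flows:
\[
Z=\min_f\sum_e\big((Tb_e+\bar b_e)f_e+T\Delta_e\tau_ef_e^2\big).
\]
Since $C^*>0$, every route has $\bar b_P>0$, and so $Z>0$. We claim that
\begin{equation}\label{e:Z}
\E Z\le4C^* .
\end{equation}
Along a run of $\pi^*$, take $f(P)=T^{-1}\sum_t\rho^t\one[\pi^*(t)=P]$. The terms $Tb_ef_e$ contribute at most $C^*$ in expectation. By (\ref{e:c}), the quadratic terms contribute at most $2C^*$. Let $t_e\le\infty$ be the first time at which $e$ is crossed. Then $f_e\le\rho^{t_e}$, and $t_e$ is independent of $b_e$. Hence $\E\sum_e\bar b_ef_e\le\E\sum_eb_e\rho^{t_e}\le C^*$, which proves (\ref{e:Z}).

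\subsection{Choosing a Trial}
Let $J=72m$ and $\sigma=1-1/J$. Consider the start of a phase, and reset the clock to $0$. Until the last subsection, all probabilities are conditional on the history so far.

Let $U$ be the set of links never crossed. Their delays still have the prior law, and all other delays are known. Let $q_e$ be the current backlog, $G_e$ the undiscounted latency paid on $e$ so far, and $G=\sum_eG_e$. Let $\zeta$ be a conditional median of $Z$, and set
\[
\lambda=8\,(J\zeta+G/64)>0 .
\]

A \emph{trial} consists of a set $S\subseteq U$ and, for each value $\theta$ of $(b_e)_{e\in S}$, an acceptance probability $z\in[0,1]$ and a flow $f$. We require $p=\E z>0$ and write $\nu=\E[zf]/p$. Define
\[
u_e=\sum_{t<J}\rho^t\big(\E b_e+\alpha_e^tq_e\big),\qquad
v_e=\sum_{t\ge J}\rho^t\big(\E[b_e\mid\theta]+\alpha_e^tq_e\big).
\]
Let $A_e$, $B_e$ and $F_e$ be the sums of $\rho^t\Delta_e\alpha_e^{t-t'-1}$ over the pairs $0\le t'<t$ with $t<J$, with $t'<J\le t$, and with $J\le t'$, respectively. Then $A_e+B_e+F_e=Ta_e$. The potential of the trial is
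\[
\Phi=\sum_e\Big(u_e\nu_e+\frac{A_e+\sigma pB_e}2\,\nu_e^2\Big)
+\sigma\,\E\Big[z\sum_e\Big(v_ef_e+\frac{F_e}2f_e^2\Big)\Big].
\]
The mechanism chooses a trial that minimizes
\begin{equation}\label{e:obj}
\Phi-\lambda p+\frac{\lambda|S|}{8m}.
\end{equation}

To bound this minimum, take $S=U$ and $z=\one[Z\le\zeta]$, and let $f$ attain $Z$. Then $p\ge\frac12$, and Jensen's inequality gives
\[
\Phi\le\E\Big[\sum_e\Big((J\bar b_e+Tb_e+\tau_eq_e)f_e+\frac{Ta_e}2f_e^2\Big)\Bigm|Z\le\zeta\Big].
\]
By (\ref{e:a}), the AM--GM inequality and $\tau_e\le T$,
\[
\tau_eq_ef_e\le\sqrt{2G_e\Delta_e\tau_e^2f_e^2}\le G_e/64+32\,T\Delta_e\tau_ef_e^2 .
\]
Since $J\ge33$, we get $\Phi\le J\zeta+G/64=\lambda/8$. So (\ref{e:obj}) is at most $-\lambda/4$ for this trial. Any trial that does as well has $p\ge\frac14$, so the minimum is attained by compactness. The chosen trial satisfies
\begin{equation}\label{e:trial}
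p\ge\tfrac14,\qquad\Phi\le\lambda p .
\end{equation}

\subsection{Covering the Selected Links}
For nonempty $R\subseteq S$, let $\phi$ be the probability under $\nu$ that a route meets $R$. We show that
\begin{equation}\label{e:hall}
\phi\ge|R|/J .
\end{equation}
This is immediate if $\phi>\frac18$, so assume $\phi\le\frac18$.

Let $\phi_\theta$ be the probability under $f$ of meeting $R$, so that $\E[z\phi_\theta]=p\phi$. Let $z'=z(1-\phi_\theta)^2$, and let $f'$ be $f$ conditioned on avoiding $R$. The choice of $f'$ is irrelevant when $z'=0$. Then
\[
z'f'_e\le zf_e,\qquad z'(f'_e)^2\le zf_e^2,\qquad(1-2\phi)p\le p'\le p,\qquad\nu'_e\le\frac{\nu_e}{1-2\phi}.
\]
Hence $\Phi'\le(1-2\phi)^{-2}\Phi\le(1+7\phi)\Phi$.

Next replace $z'$ and $z'f'$ by their averages over the delays in $R$. This gives a trial with set $S\setminus R$ and the same $p'$ and $\nu'$. The linear terms are unchanged, because $f'$ avoids $R$ and the delays are independent. The terms in $F_e$ do not increase, by Cauchy--Schwarz. Minimality in (\ref{e:obj}), together with (\ref{e:trial}), now gives
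\[
\frac{\lambda|R|}{8m}\le7\phi\Phi+2\phi\lambda p\le9\phi\lambda ,
\]
which is (\ref{e:hall}).

Inequality (\ref{e:hall}) is Hall's condition for assigning to each $e\in S$ a mass $1/J$ of $\nu$ on routes through $e$, with no mass assigned twice. By the max-flow min-cut theorem, such an assignment exists. We can therefore write $\nu=\frac1J\sum_{i=1}^J\nu^i$ with flows $\nu^i$, so that each $e\in S$ has load $1$ in some $\nu^i$.

\subsection{Running the Phase}
Give the next $J$ users, the \emph{probes}, indices in $\{1,\ldots,J\}$ as follows. With probability $\sigma$, the indices form a uniformly random permutation. Otherwise they all equal one uniformly random index. Any two probes receive each ordered pair of indices with probability $1/J^2$. A probe with index $i$ receives an independent draw from $\nu^i$. The probes' routes are thus pairwise independent with law $\nu$, and are independent of $b$.

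In the permutation case, each probe's route still has law $\nu$, and the probes reveal $\theta$. In this case the mechanism \emph{commits} with probability $z$, and gives all later users independent draws from $f$. Whenever it does not commit, it starts a new phase.

Sum $\rho^t\one[\pi(t)=P]\ell_e(t)$ over the probes of this phase and, if it commits, over all later users. The expectation is
\[
\nu(P)(u_e+A_e\nu_e)+\sigma\,\E\big[zf(P)(v_e+B_e\nu_e+F_ef_e)\big]=\E[zf(P)X_e],
\]
where
\[
X_e=\frac{u_e+A_e\nu_e}p+\sigma(v_e+B_e\nu_e+F_ef_e).
\]
The derivative of $\Phi$ with respect to $f(P)$ at $\theta$ is $\Pr(\theta)zX_P$. So $zf(P)>0$ implies $X_P\le X_Q$ for every $Q$. Each phase therefore makes a nonpositive contribution to (\ref{e:ob}), and the mechanism is obedient. The expected cost of the users of this phase is
\[
\E\Big[z\sum_ef_eX_e\Big]\le2\Phi\le2\lambda p .
\]

\subsection{Total Social Cost}
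Return to the original clock and to unconditional expectations. Index the phases by $k$, and let $t_k$ be their starting times. Phase $k$ commits with conditional probability $\sigma p_k\ge p_k/2\ge\frac18$, so there is almost surely a last phase $\kappa$. The conditional cost of phase $k$ is at most $4\rho^{t_k}\lambda_k$ times its probability of committing. The social cost $C$ thus satisfies
\[
C\le4\,\E[\rho^{t_\kappa}\lambda_\kappa]\le32J\,\E\zeta_\kappa+\tfrac12\,\E[\rho^{t_\kappa}G_\kappa].
\]
The total $G_\kappa$ was paid before time $t_\kappa$, so the last expectation is at most $C$. Since $C<\infty$, we obtain $C\le64J\,\E\zeta_\kappa$.

We finish with the argument of L\'evy's maximal inequality. Fix $y\ge0$ and consider the first phase with $\zeta_k>y$, if there is one. At its start, the conditional probability of $Z>y$ is at least $\frac12$. Hence $\Pr(\zeta_\kappa>y)\le2\Pr(Z>y)$. Integrating over $y$ and using (\ref{e:Z}) gives $\E\zeta_\kappa\le8C^*$. Therefore $C\le512J\,C^*\le2^{16}m\,C^*$. \qed

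\end{document}
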